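\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Sampling at a Target-Independent Rate]{Sampling at a Target-Independent Rate via an\\ Affine Invariant Wasserstein Gradient Flow}
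\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Fisher--Rao gradient flow of the Kullback--Leibler (KL) divergence converges at a rate that does not depend on the target, but it reweights mass instead of moving it. Wasserstein gradient flows move mass and are realized by Langevin diffusions, but their known rates depend on the geometry of the target, unless the metric is built from the target itself. We show that one flow can have both advantages. Our first contribution is an explicit affine invariant Wasserstein metric that depends only on the current density and has the same average mobility as the Kalman--Wasserstein metric. Its KL gradient flow has global weak solutions satisfying $\chi^2(\pi\Vert\rho_t)\le e^{-2t}\chi^2(\pi\Vert\rho_0)$ for every smooth positive target $\pi$, in every dimension, under integrability conditions alone. The exponent is optimal for this mobility. A variant attains any exponent below $2$ even from compactly supported initial densities. Our second contribution is an ensemble Langevin sampler that leaves the product target exactly invariant for every ensemble size and bandwidth, and that recovers the exponent $2$ in the large-ensemble, small-bandwidth limit. Our third contribution is a rigidity theorem: in dimension at least two, no continuous nondegenerate metric of Wasserstein type is invariant under the affine maps and even one further diffeomorphism. Thus transport admits no invariance beyond affine invariance, and needs none to converge uniformly.
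\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The Sampling Problem}
Let $\pi$ be a smooth positive probability density on $\R^d$ with finite second moment, known only up to a multiplicative constant. The standard example is a Bayesian posterior. One way to sample from $\pi$ is to evolve a density $\rho_t$ by steepest descent of $\KL[\rho\Vert\pi]$ and to approximate the evolution with particles. The speed of convergence, and the kind of particle method that is available, are determined by the metric used to define steepest descent.

\subsection{Transport versus Uniform Convergence}
Chen, Huang, Huang, Reich and Stuart \cite{CHHRS} compare metrics through their invariance groups. The Fisher--Rao metric is invariant under all diffeomorphisms, and they prove that its flow converges exponentially with an exponent common to a large class of targets. They also point out its drawback: the natural particle approximation only duplicates and deletes particles, and so never creates new locations.

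They therefore relax the requirement to affine invariance and study the transport flows
\begin{equation}\label{eq:AIW}
\partial_t\rho_t=\nabla\cdot\Bigl(\rho_tP(\theta,\rho_t)\nabla\log\frac{\rho_t}{\pi}\Bigr).
\end{equation}
Here the positive definite preconditioner $P$ does not involve $\pi$, and
\begin{equation}\label{eq:equiv}
P(\varphi(\theta),\varphi\#\rho)=BP(\theta,\rho)B^T\qquad\text{for every invertible }\varphi(\theta)=B\theta+b.
\end{equation}
Formally, \eqref{eq:AIW} governs the law of the mean-field Langevin diffusion
\begin{equation}\label{eq:Langevin}
\dd\theta_t=\bigl(P\nabla\log\pi+\nabla\cdot P\bigr)\dd t+\sqrt{2P}\,\dd W_t .
\end{equation}
The main example is the Kalman--Wasserstein flow, in which $P$ is the covariance $C(\rho)$. It removes linear anisotropy, but not the difficulties caused by several modes or by concentration near a curved manifold. The paper \cite{CHHRS} concludes that affine invariance may be insufficient for such targets, and proposes to look for other invariance properties. This raises two questions.
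\begin{enumerate}
\item[(Q1)] Can a flow \eqref{eq:AIW}--\eqref{eq:equiv} converge at one rate for all targets?
\item[(Q2)] Can a transport metric have a larger invariance group than the affine group?
\end{enumerate}
Enlarging $P$ speeds up the flow for a trivial reason, so (Q1) needs a normalization. We impose
\begin{equation}\label{eq:budget}
\E_\rho[P(\theta,\rho)]=C(\rho).
\end{equation}
A particle then accumulates quadratic variation at the same mean rate as in the Kalman--Wasserstein dynamics. We may redistribute mobility in space, but we may not add any.

\subsection{Our Contributions and Paper Organization}
The answer to (Q1) is yes, and the answer to (Q2) is no.
\begin{itemize}
\item We give an explicit $P$ satisfying \eqref{eq:equiv} and \eqref{eq:budget}, obtained by spreading the covariance along the segments that join pairs of samples. In Theorem~\ref{thm:main} we construct global weak solutions of \eqref{eq:AIW} with
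\[
\chi^2(\pi\Vert\rho_t)\le e^{-2t}\chi^2(\pi\Vert\rho_0),\qquad
\KL[\rho_t\Vert\pi]\le\frac{2\chi^2(\pi\Vert\rho_0)}{e^{2t}-1}.
\]
No convexity, functional inequality or bound on energy barriers is assumed. With a small modification of $P$, any exponent below $2$ is attained even when $\chi^2(\pi\Vert\rho_0)=\infty$. This covers compactly supported initial densities, from which the Fisher--Rao flow does not converge to $\pi$.
\item In Theorem~\ref{thm:particles} we derive an affine invariant ensemble Langevin sampler that is reversible for the product target at every finite ensemble size. As the ensemble grows and the bandwidth and time step shrink, it recovers the exponent $2$ within the same mobility budget.
\item In Theorem~\ref{thm:max} we prove that, for $d\ge2$, a continuous nondegenerate affine invariant transport metric has no non-affine symmetry.
\end{itemize}
Section~\ref{sec:metric} defines the metric. Sections~\ref{sec:flow}, \ref{sec:particles} and \ref{sec:max} present the three theorems, and Section~\ref{sec:conclusion} states what remains open. The proofs are in the appendices.

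\subsection{Literature Survey}

\subsubsection{Target-Independent Rates}
Rates that ignore energy barriers are known for Fisher--Rao and birth-death dynamics \cite{LLN,LSW,CHHRS}, and asymptotically for the mean-field limit of the teleporting walkers of \cite{LWZ}. The associated particle methods clone and delete particles. The Fisher--Rao flow can also be represented by a mean-field ODE \cite{CHHRS2}. We use a divergence with reversed arguments as a Lyapunov functional, an idea developed for Fisher--Rao flows in \cite{CCHHW}; a related exchange of the KL and $\chi^2$ divergences appears in \cite{Chewi}. Adaptive biasing methods \cite{LRS} are an earlier use of mean-field interaction to remove barriers, along a prescribed reaction coordinate.

\subsubsection{Affine Invariance}
Covariance preconditioned Langevin dynamics were developed in \cite{GHLS,GNR}, and localized ensemble preconditioners in \cite{LMW,RW}. The strongest result we know for a flow \eqref{eq:AIW}--\eqref{eq:equiv} is due to Tan and Chen \cite{TC}. For $P=C(\rho)$ they prove exponential convergence, with asymptotic exponent twice the log-Sobolev constant or spectral gap of the whitened target. These constants can be arbitrarily small for multimodal targets, and they vanish for heavy-tailed ones. Uniqueness of the Fisher--Rao metric under the full diffeomorphism group is proved in \cite{BBM}. Our rigidity theorem assumes only one non-affine symmetry. Its Lie algebraic step follows the classical theory of primitive Lie algebras of vector fields \cite{SS} and the generation of volume preserving maps by shears \cite{And}.

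\subsubsection{Optimal Preconditioners and Stein Kernels}
Diffusion coefficients tailored to a given target are studied in \cite{CTZ,LPRSS,ERY,BZ}. The closest work is that of Cui, Tong and Zahm \cite{CTZ}. Under the trace version of \eqref{eq:budget} at $\rho=\pi$, they show that the best weighted Poincar\'e constant is $1$ and that optimal weights are Stein kernels of $\pi$. Their existence proof uses Fathi's moment map kernel \cite{Fathi}; see \cite{Saumard} for dimension one. Our normalization, and the optimality statement in Remark~\ref{rem:opt}, come from their work. Their preconditioner must be computed from $\pi$ before sampling begins. Ours never uses $\pi$, and the point of our analysis is that a Poincar\'e inequality for the \emph{current} density suffices.

The static ingredients of our metric are classical, and we claim no novelty for them. Integration along segments is the textbook proof of the Poincar\'e inequality on a convex set. The resulting tensor has the form of the Irving--Kirkwood stress \cite{IK}. The heavy-tailed component in Definition~\ref{def:P} is the defensive mixture of importance sampling \cite{Hes}.

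\subsection{Notation}
Let $\D$ be the set of probability densities on $\R^d$ with finite second moment. We write $m(\rho)$ and $C(\rho)$ for the mean and covariance, $|v|_\rho^2=v^TC(\rho)^{-1}v$, $\#$ for pushforward, and $B_R$ for the centered ball of radius $R$. For $\rho\in\D$ we put
\[
r=\frac\rho\pi,\qquad u=\frac\pi\rho,\qquad f=\log r,\qquad
\EE(\rho)=\KL[\rho\Vert\pi],\qquad \X(\rho)=\chi^2(\pi\Vert\rho)=\int\frac{\pi^2}{\rho}-1 .
\]
Indices and accents on $\rho$ are inherited by $r,u,f$. If $\rho>0$ a.e., then $\E_\rho[u]=1$ and $\X(\rho)=\Var_\rho(u)$. Integrals without a stated measure are Lebesgue integrals.

\section{Choice of Metric}\label{sec:metric}

For $\rho\in\D$ define the positive semidefinite matrix field
\begin{equation}\label{eq:A}
A_\rho(\theta)=\frac12\int_0^1\!\!\int_{\R^d}vv^T\rho(\theta-sv)\,\rho\bigl(\theta+(1-s)v\bigr)\,\dd v\,\dd s .
\end{equation}
Let $x,y$ be independent with law $\rho$, and let $z_s=(1-s)x+sy$. The change of variables $(x,y)\mapsto(z_s,y-x)$ has Jacobian one. Hence, for bounded or positive semidefinite matrix fields $G$,
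\begin{equation}\label{eq:Aweak}
\int\tr(GA_\rho)=\frac12\,\E\int_0^1(y-x)^TG(z_s)(y-x)\,\dd s .
\end{equation}
The covariance is $\frac12\E[(y-x)(y-x)^T]$, and $A_\rho$ places the contribution of each pair on the segment joining that pair. In particular, it places mobility in the low-density regions between modes.

\begin{lemma}\label{lem:A}
Let $\rho\in\D$.
\begin{enumerate}
\item[(a)] $\int A_\rho=C(\rho)$, and $\int A_\rho\nabla g=\int(\theta-m(\rho))g\rho$ for $g\in C_c^\infty$.
\item[(b)] $\Var_\rho(g)\le\int\nabla g\cdot A_\rho\nabla g$ for every $g\in W^{1,1}_\loc$.
\item[(c)] $A_{\varphi\#\rho}(\varphi(\theta))=|\det B|^{-1}BA_\rho(\theta)B^T$ for invertible $\varphi(\theta)=B\theta+b$.
\item[(d)] If $\rho_n\in\D$ and $\int(1+|\theta|^2)|\rho_n-\rho|\to0$, then $A_{\rho_n}\to A_\rho$ in $L^1$.
\item[(e)] If $\int\pi^2/\rho\le M$, then $A_\rho\succeq cI$ on $B_R$, with $c=c(\pi,M,R)>0$.
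\end{enumerate}
\end{lemma}

See Appendix~\ref{app:A} for the proof.

\begin{definition}[Segment Metric]\label{def:P}
Fix $\delta\in[0,1)$. Let $q_\rho(\theta)\propto(1+|\theta-m(\rho)|_\rho^2)^{-(d+3)/2}$ be the Student density with three degrees of freedom, mean $m(\rho)$ and covariance $C(\rho)$. Set
\begin{equation}\label{eq:P}
\hat\rho=(1-\delta)\rho+\delta q_\rho,\qquad P(\theta,\rho)=\frac{A_{\hat\rho}(\theta)}{\rho(\theta)} .
\end{equation}
The segment metric is given by $M(\rho)^{-1}\psi=-\nabla\cdot(A_{\hat\rho}\nabla\psi)$.
\end{definition}

The basic case is $\delta=0$. For every $\delta$ the density $\hat\rho$ has the same mean and covariance as $\rho$, and $\rho\mapsto\hat\rho$ commutes with affine maps. By parts (a) and (c) of the lemma, $P$ satisfies \eqref{eq:equiv} and \eqref{eq:budget} on positive densities. The gradient flow \eqref{eq:AIW} becomes
\begin{equation}\label{eq:flow}
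\partial_t\rho_t=\nabla\cdot\Bigl(A_{\hat\rho_t}\nabla\log\frac{\rho_t}{\pi}\Bigr).
\end{equation}
It is affine invariant, and it uses the target only through $\nabla\log\pi$.

\section{Convergence of the Gradient Flow}\label{sec:flow}

\subsection{A Formal Calculation}
The usual convergence proof for a Wasserstein flow applies a functional inequality for $\pi$. The metric \eqref{eq:P} supplies an inequality for $\rho_t$ instead, so we measure the error by a variance under $\rho_t$. Let $\delta=0$, and suppose that integration by parts is justified. Since $\nabla f_t=-\nabla u_t/u_t$,
\[
\frac{\dd}{\dd t}\X(\rho_t)=-\int u_t^2\,\partial_t\rho_t=-2\int\nabla u_t\cdot A_{\rho_t}\nabla u_t\le-2\Var_{\rho_t}(u_t)=-2\X(\rho_t).
\]
Equation \eqref{eq:flow} is a logarithmic diffusion whose coefficient is nonlocal and only known to be integrable. Most of the work lies in constructing solutions that obey this estimate.

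\subsection{Global Solutions and Their Convergence}
The next condition serves to control second moments along the flow.

\begin{condition}\label{cond}
The initial density satisfies $\EE(\rho_0)<\infty$. Moreover, there are a lower semicontinuous convex $\Psi_0:[0,\infty)\to[0,\infty]$ with $\int\Psi_0(r_0)\pi<\infty$, and a function $\omega\in L^1(\pi)$, such that $|\theta|^2a\le\Psi_0(a)+\omega(\theta)$ for all $a\ge0$ and all $\theta$.
\end{condition}

\begin{remark}\label{rem:cond}
The condition holds whenever $\rho_0\le M\pi$ for some $M$. In that case take $\Psi_0=0$ on $[0,M]$, $\Psi_0=\infty$ elsewhere, and $\omega=M|\theta|^2$. This covers every bounded compactly supported $\rho_0$. The condition also holds if, for some $k\ge1$,
\[
\int\rho_0\log^k(1+r_0)<\infty\qquad\text{and}\qquad\int|\theta|^2e^{|\theta|^{2/k}}\pi<\infty .
\]
To see this, take $\Psi_0(a)=a\log^k(1+a)$ and $\omega=|\theta|^2e^{|\theta|^{2/k}}$, and distinguish whether or not $|\theta|^2\le\log^k(1+a)$.
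\end{remark}

\begin{definition}[Weak Solution]
A weak solution of \eqref{eq:flow} is a curve $(\rho_t)_{t\ge0}$ in $\D$, weakly continuous in $L^1$ and with bounded second moments, such that $f_t\in H^1_\loc$ for a.e.\ $t$, $\int_0^\infty\!\int\nabla f_t\cdot A_{\hat\rho_t}\nabla f_t\,\dd t<\infty$, and
\[
\int g\,(\rho_t-\rho_0)=-\int_0^t\!\!\int\nabla g\cdot A_{\hat\rho_s}\nabla f_s\,\dd s\qquad\text{for all }g\in C_c^\infty,\ t\ge0 .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and assume Condition~\ref{cond}.
\begin{enumerate}
\item[(i)] Let $\delta=0$ and $\chi^2(\pi\Vert\rho_0)<\infty$. Then \eqref{eq:flow} has a weak solution starting from $\rho_0$ such that, for all $t>0$,
\[
\chi^2(\pi\Vert\rho_t)\le e^{-2t}\chi^2(\pi\Vert\rho_0),\qquad
\KL[\rho_t\Vert\pi]\le\frac{2\chi^2(\pi\Vert\rho_0)}{e^{2t}-1}.
\]
\item[(ii)] Let $0<\delta<1$, put $\lambda=2(1-\delta)$, and suppose that $\int(1+|\theta|)^{d+3}\pi^2<\infty$. Then there are a constant $\Lambda=\Lambda(\rho_0,\pi)<\infty$, independent of $\delta$, and a weak solution starting from $\rho_0$ such that, for all $t>0$,
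\[
\chi^2(\pi\Vert\rho_t)\le\frac{\Lambda}{\delta(e^{\lambda t}-1)},\qquad
\KL[\rho_t\Vert\pi]\le\frac{2\Lambda}{\delta(e^{\lambda t}-1-\lambda t)}.
\]
\end{enumerate}
In both cases, on every interval $[0,T]$, $\rho_t$ is the law at time $t$ of a weak solution, with continuous paths, of
\begin{equation}\label{eq:SDE}
\dd\theta_t=-\Bigl(P\nabla\log\frac{\rho_t}{\pi}+\frac{\hat\rho_t}{\rho_t}\bigl(\theta_t-m(\rho_t)\bigr)\Bigr)\dd t+\sqrt{2P}\,\dd W_t,\qquad P=P(\theta_t,\rho_t).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Lemma~\ref{lem:A}(a) says that $\nabla\cdot A_{\hat\rho}=-(\theta-m(\rho))\hat\rho$, so \eqref{eq:SDE} coincides with \eqref{eq:Langevin} when the coefficients are smooth. In (i), the target enters only through the initial divergence. In (ii), it enters only through $\Lambda$, and the time needed to reach a given small error depends on $\Lambda$ logarithmically.

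\begin{example}[Bayesian inverse problems]
Let $\pi=Z^{-1}e^{-\Phi}\rho_0$, where the prior $\rho_0$ is Gaussian, $\Phi\ge0$ is smooth and $\E_{\rho_0}[\Phi^2]<\infty$. Remark~\ref{rem:cond} applies with $k=2$, and $\chi^2(\pi\Vert\rho_0)\le1/Z$. Starting from the prior, we therefore have $\chi^2(\pi\Vert\rho_t)\le\eta$ once $t\ge\frac12\log\frac1{Z\eta}$, however many modes the posterior has.
\end{example}

\begin{example}[Curved and multimodal targets]
The Rosenbrock densities used in \cite{CHHRS}, and all finite Gaussian mixtures, are bounded, have an exponential moment, and have a log-density of polynomial growth. By Remark~\ref{rem:cond} with $k=3$, part (ii) applies to them from every Gaussian initial density. The exponent does not depend on the curvature parameter or on the separation of the modes.
\end{example}

\begin{remark}[Optimality]\label{rem:opt}
The linearization of any flow \eqref{eq:AIW} at $\pi$ is $\partial_tg=\pi^{-1}\nabla\cdot(\pi P(\cdot,\pi)\nabla g)$. Under \eqref{eq:budget}, every nonconstant affine $g$ has Rayleigh quotient $\E_\pi[\nabla g\cdot P\nabla g]/\Var_\pi(g)=1$, as observed in \cite{CTZ}. So for each target the linearized spectral gap is at most $1$, which corresponds to the exponent $2$ for squared errors.

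The exponent is also attained by the nonlinear flow. Suppose that $\pi$ has an exponential moment and that $a\in\R^d$ is small. By Lemma~\ref{lem:A}(a), $\rho_t\propto\exp(e^{-t}a\cdot\theta)\pi$ solves \eqref{eq:flow} with $\delta=0$, and $e^{2t}\X(\rho_t)\to a^TC(\pi)a$.
\end{remark}

\section{Particle Approximation}\label{sec:particles}

The preconditioner \eqref{eq:P} involves a density, which a particle method must estimate. However, \eqref{eq:Langevin} preserves $\pi$ for any sufficiently regular fixed $P$. Errors in the estimate therefore affect the speed of the method, but not its invariant distribution. We take $\delta=0$ in this section.

\subsection{A Regularized Preconditioner}
Fix a smooth $\zeta_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$, is positive on $[0,1)$ and vanishes on $[1,\infty)$. Let $\eps>0$, and let $\mu$ be a probability measure with finite second moment and $C(\mu)\succ0$. Put
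\[
\kappa(v)=\exp\Bigl(-\frac{|v|_\mu^2}{2\eps^2}\Bigr),\qquad\zeta(\theta)=\zeta_0\bigl(\eps^2|\theta-m(\mu)|_\mu^2\bigr).
\]
With $x,y$ independent of law $\mu$, define
\begin{equation}\label{eq:Peps}
P^\eps(\theta,\mu)=\frac{\zeta(\theta)^2}{2}\,\E\int_0^1(y-x)(y-x)^T\frac{\kappa(\theta-z_s)}{(\kappa*\mu)(z_s)+\eps^{d+1}}\,\dd s .
\end{equation}
When $\mu$ is an empirical measure, each point of each segment shares its mobility among the particles near it. The field $P^\eps$ satisfies \eqref{eq:equiv}. Using $\kappa\le1$ for the first bound and integrating $\kappa(\theta-z_s)$ against $\mu$ for the second, we get
\begin{equation}\label{eq:Pbounds}
P^\eps(\theta,\mu)\preceq\eps^{-d-1}C(\mu),\qquad\E_\mu[P^\eps(\theta,\mu)]\preceq C(\mu).
\end{equation}
Moreover, $P^\eps$ is $\zeta^2$ times a smooth positive definite field. Hence \eqref{eq:Langevin} with $P=P^\eps(\cdot,\mu)$ has smooth compactly supported coefficients. Given $h>0$, let $R_\mu$ be the Markov kernel obtained by running this diffusion for an independent exponential time of mean $2h$.

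\subsection{The Ensemble Sampler}
Take an even number $N\ge2d+2$ of particles. As in \cite{LMW}, part of the ensemble is frozen while the rest moves. One step is as follows.
\begin{enumerate}
\item Select $N/2$ particles uniformly at random, and let $\mu$ be the empirical measure of the others.
\item If $C(\mu)\succ0$, move the selected particles independently according to $R_\mu$. Otherwise do nothing.
\end{enumerate}
A particle runs for mean time $h$ per step. We write $\mu_k^N$ for the empirical measure after $k$ steps.

\begin{theorem}\label{thm:particles}
For all $N$, $\eps$ and $h$, this chain is affine invariant and reversible with respect to $\pi^{\otimes N}$. Suppose that the initial particles are independent with law $\rho_0$, that Condition~\ref{cond} holds, and that $\chi^2(\pi\Vert\rho_0)<\infty$. Define
\[
\tilde\rho_k=\rho_kR_{\rho_k},\qquad\rho_{k+1}=\tfrac12(\rho_k+\tilde\rho_k).
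\]
\begin{enumerate}
\item[(i)] For each $k$, $W_2(\mu_k^N,\rho_k)\to0$ in probability as $N\to\infty$.
\item[(ii)] For every $\eta\in(0,1)$ there is $\eps_0=\eps_0(\eta,\rho_0,\pi)>0$ such that, whenever $\eps,h\le\eps_0$,
\[
\chi^2(\pi\Vert\rho_k)\le\max\bigl\{\eta,\ e^{-(2-\eta)kh}\chi^2(\pi\Vert\rho_0)\bigr\}\qquad\text{for all }k\ge0 .
\]
\item[(iii)] Measure step $j$ in the norm $|\cdot|_{\rho_j}$. The expected quadratic variation of a particle of the limiting dynamics over the first $k$ steps is at most
\[
2d\Bigl(t+\eps^{-d-1}\sqrt{8\,t\,h\,\KL[\rho_0\Vert\pi]}\Bigr),\qquad t=kh .
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:particles} contains the proof. When $h\ll\eps^{2d+2}$, the bound in (iii) reduces to $2dt$, which is the value for the Kalman--Wasserstein dynamics.

\section{Maximality of Affine Invariance}\label{sec:max}

A Rosenbrock density is the image of a Gaussian under the shear $(\theta_1,\theta_2)\mapsto(\theta_1,\theta_2+\theta_1^2)$. One might hope for a transport metric that is invariant under this shear as well as under affine maps. We show that no such metric exists.

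Let $\D_c$ be the set of smooth compactly supported probability densities. By a \emph{transport metric} we mean an assignment to each $\rho\in\D_c$ of a locally finite, positive semidefinite, matrix-valued measure $\mathsf A_\rho$, such as $\rho P(\theta,\rho)\dd\theta$. The inverse metric is the quadratic form
\[
Q_\rho(g)=\int\nabla g\cdot\mathsf A_\rho(\dd\theta)\nabla g,\qquad g\in C_c^\infty .
\]
The metric is called
\begin{itemize}
\item \emph{continuous} if $Q_{\rho_n}(g)\to Q_\rho(g)$ whenever $\rho_n\to\rho$ with all derivatives and with supports in a fixed compact set;
\item \emph{nondegenerate} if $Q_\rho(g)>0$ whenever $\rho\nabla g\not\equiv0$;
\item \emph{invariant} under a diffeomorphism $\varphi$ if $Q_{\varphi\#\rho}(g)=Q_\rho(g\circ\varphi)$ for all $\rho$ and $g$.
\end{itemize}
For affine $\varphi$, the last property is the integrated form of \eqref{eq:equiv}. The Kalman--Wasserstein and segment metrics are continuous, nondegenerate and affine invariant.

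\begin{theorem}\label{thm:max}
Let $d\ge2$. If a continuous nondegenerate transport metric is invariant under all invertible affine maps and under a smooth diffeomorphism $\varphi$ of $\R^d$, then $\varphi$ is affine.
\end{theorem}

The proof, given in Appendix~\ref{app:max}, shows that one non-affine symmetry forces invariance under arbitrarily strong twists of a radial density. These twists leave no mobility in the radial direction.

\section{Conclusions}\label{sec:conclusion}

A target-independent rate requires neither diffeomorphism invariance nor the creation and removal of mass. It is attained, with the best exponent allowed by \eqref{eq:budget}, within the affine invariant Wasserstein flows of \cite{CHHRS}. By Theorem~\ref{thm:max}, it could not have been reached by enlarging their invariance group.

Two limitations should be stated. First, we construct weak solutions of \eqref{eq:flow}, but we do not prove that they are unique or smooth. Second, as with the Fisher--Rao flow, the uniform rate is a mean-field statement and not a bound on computational cost. The bandwidth and ensemble size needed in Theorem~\ref{thm:particles} depend on the target and on the dimension, our proof does not quantify them, and the frozen diffusions are assumed to be simulated exactly. Quantitative bounds for structured classes of targets remain open.

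\appendix

\section{Proof of Lemma~\ref{lem:A}}\label{app:A}

\begin{proof}
(a) By \eqref{eq:Aweak}, $\int A_\rho=\frac12\E[(y-x)(y-x)^T]=C(\rho)$. For smooth $g$ we have
\begin{equation}\label{eq:ftc}
g(y)-g(x)=\int_0^1(y-x)\cdot\nabla g(z_s)\,\dd s .
\end{equation}
Therefore $\int A_\rho\nabla g=\frac12\E[(y-x)(g(y)-g(x))]=\Cov_\rho(\theta,g)$.

(b) Integrating first in $y$ when $s\ge\frac12$, and first in $x$ otherwise, gives
\[
\int_{B_R}\int_{B_R}\int_0^1|F(z_s)|\,\dd s\,\dd x\,\dd y\le2^d|B_R|\,\|F\|_{L^1(B_R)} .
\]
By mollification, \eqref{eq:ftc} thus holds for a.e.\ $(x,y)$ when $g\in W^{1,1}_\loc$. The Cauchy--Schwarz inequality and \eqref{eq:Aweak} yield
\[
\Var_\rho(g)=\tfrac12\E\bigl(g(y)-g(x)\bigr)^2\le\tfrac12\E\int_0^1\bigl((y-x)\cdot\nabla g(z_s)\bigr)^2\dd s=\int\nabla g\cdot A_\rho\nabla g .
\]

(c) Substitute $v=Bv'$ in \eqref{eq:A}.

(d) We have $\|A_{\rho_n}-A_\rho\|_{L^1}\le\frac12\iint|x-y|^2|\rho_n(x)\rho_n(y)-\rho(x)\rho(y)|\,\dd x\,\dd y\to0$.

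(e) The set $F_a=\{\rho<a\}\cap B_{R+1}$ has measure at most $aM/\min_{\overline B_{R+1}}\pi^2$. Let $\theta\in B_R$ and $s\in[\frac13,\frac23]$. The set of $v\in B_1$ for which $\theta-sv$ or $\theta+(1-s)v$ lies in $F_a$ has measure at most $2\cdot3^d|F_a|$. Hence, for every unit vector $e$,
\[
e\cdot A_\rho(\theta)e\ge\frac{a^2}{6}\Bigl(\int_{B_1}v_1^2\,\dd v-2\cdot3^d|F_a|\Bigr).
\]
It remains to choose $a$ small in terms of $\pi$, $M$ and $R$.
\end{proof}

\section{Proofs for the Convergence of the Gradient Flow}\label{app:main}

\subsection{Preliminaries}
For a lower semicontinuous convex $\Psi:[0,\infty)\to[0,\infty]$, put $H_\Psi(\rho)=\int\Psi(r)\pi$. The functionals $\EE$ and $\X$ correspond to $\Psi(a)=a\log a-a+1$ and $\Psi(a)=(1-a)^2/a$. All our approximations will remain in the set of probability densities
\[
\K=\bigl\{\rho:\ H_\Psi(\rho)\le H_\Psi(\rho_0)\text{ for every such }\Psi\bigr\}.
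\]
We also write $\beta(a)=a/(1+a)$.

\begin{lemma}\label{lem:K}
Assume Condition~\ref{cond}.
\begin{enumerate}
\item[(a)] $\K$ is a convex subset of $\D$ that contains $\pi$ and is weakly sequentially compact in $L^1$. Every $H_\Psi$ is weakly lower semicontinuous.
\item[(b)] The quantities $m(\rho)$, $C(\rho)$ and $C(\rho)^{-1}$ are bounded on $\K$.
\item[(c)] If $\rho_n\in\K$ and $\rho_n\to\rho$ in $L^1$, then $A_{\hat\rho_n}\to A_{\hat\rho}$ in $L^1$ and $\EE(\rho_n)\to\EE(\rho)$. If $\X(\rho_0)<\infty$, then also $\X(\rho_n)\to\X(\rho)$.
\item[(d)] If $\rho_n\in\K$ and $\limsup_n\|\beta(r_n)\|_{W^{1,1}(B_R)}<\infty$ for every $R$, then a subsequence converges a.e.\ and in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $H_\Psi$ is convex and, by Fatou's lemma, lower semicontinuous in $L^1$. It is therefore weakly lower semicontinuous, and $\K$ is convex and weakly closed. Jensen's inequality gives $\pi\in\K$.

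Suppose that $H_\Psi(\rho_0)<\infty$. Since $(\Psi-L)_+$ is convex,
\[
\sup_{\rho\in\K}\int(\Psi(r)-L)_+\pi\le\int(\Psi(r_0)-L)_+\pi\longrightarrow0\qquad(L\to\infty).
\]
So the functions $\Psi(r)$, $\rho\in\K$, are uniformly $\pi$-integrable. Taking $\Psi(a)=a$ and $\Psi=\Psi_0$ shows that the functions $(1+|\theta|^2)r$ are uniformly $\pi$-integrable as well. The Dunford--Pettis theorem now gives (a). It also follows that $m$ and $C$ are weakly sequentially continuous on $\K$. Every density has a positive definite covariance, so compactness gives (b).

In (c), Vitali's theorem gives the convergence of $\EE$ and $\X$, and also $\int(1+|\theta|^2)|\rho_n-\rho|\to0$. By (b),
\begin{equation}\label{eq:q}
c\,(1+|\theta|)^{-d-3}\le q_\rho(\theta)\le c^{-1}(1+|\theta|)^{-d-3}\qquad(\rho\in\K)
\end{equation}
for some $c>0$. By dominated convergence, $q_{\rho_n}\to q_\rho$ in the same weighted norm, and Lemma~\ref{lem:A}(d) applies.

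In (d), Rellich's theorem and a diagonal argument give a subsequence along which $\beta(r_n)$ converges a.e. Then $r_n$ converges a.e.\ in $[0,\infty]$. The limit is finite a.e.\ by Fatou's lemma, and Vitali's theorem gives convergence in $L^1(\pi)$.
\end{proof}

We will use the following identity twice. If $\rho/\pi$ and $\rho'/\pi$ are bounded above and away from zero, then expanding the square gives
\begin{equation}\label{eq:bregman}
\X(\rho)-\X(\rho')=\int\rho\,(u-u')^2+\int(u')^2(\rho'-\rho).
\end{equation}
We also fix an increasing sequence $(\mathcal G_n)$ of finite $\sigma$-fields that generates the Borel sets.

\subsection{A Semi-Implicit Scheme}
We treat the two cases of Theorem~\ref{thm:main} together, with $\lambda=2(1-\delta)$. In case (i) put $b=0$. In case (ii) put
\[
\Lambda=\sup_{\rho\in\K}\int\frac{\pi^2}{q_\rho},\qquad b=\frac\delta\Lambda ,
\]
where $\Lambda$ is finite by \eqref{eq:q}. For $\rho\in\K$, the integral $\int\pi^2/\hat\rho$ is at most $1+\X(\rho_0)$ in case (i) and at most $\Lambda/\delta$ in case (ii). Lemma~\ref{lem:A}(e) therefore gives constants $c_R>0$ with
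\begin{equation}\label{eq:elliptic}
A_{\hat\rho}\succeq c_RI\quad\text{on }B_R,\qquad\text{for all }\rho\in\K .
\end{equation}
Write $Q_\rho(g,g')=\int\nabla g\cdot A_{\hat\rho}\nabla g'$ and $Q_\rho(g)=Q_\rho(g,g)$. By \eqref{eq:elliptic},
\[
\mathcal H_\rho=\{g\in L^2(\pi)\cap H^1_\loc:\ Q_\rho(g)<\infty\}
\]
is a Hilbert space with squared norm $\|g\|_{L^2(\pi)}^2+Q_\rho(g)$. It contains $C_c^\infty$ and the constants.

\begin{lemma}\label{lem:step}
Let $h>0$ and $\alpha=\lambda h$, and let $\rho\in\K$ have bounded $f$. There is $\rho^+\in\K$, with $f^+\in\mathcal H_\rho$ bounded, such that
\begin{gather}
\int g\,(\rho^+-\rho)=-hQ_\rho(g,f^+)\qquad\text{for all bounded }g\in\mathcal H_\rho,\label{eq:EL}\\
\EE(\rho)\ge\EE(\rho^+)+hQ_\rho(f^+),\label{eq:stepKL}\\
\X(\rho)\ge(1+\alpha)\X(\rho^+)+\alpha b\,\X(\rho^+)^2.\label{eq:stepX}
\end{gather}
\end{lemma}

\begin{proof}
Consider the strictly convex functional $J(g)=\int(e^g-rg)\pi+\frac h2Q_\rho(g)$ on $\mathcal H_\rho$. Truncating $g$ to $[\operatorname{ess\,inf}f,\operatorname{ess\,sup}f]$ does not increase $J$. The direct method therefore gives a minimizer $f^+$ with values in this interval. Put $\rho^+=e^{f^+}\pi$. The Euler--Lagrange equation is \eqref{eq:EL}, and $g=1$ shows that $\rho^+$ has mass one.

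For $\Psi$ smooth and convex on $(0,\infty)$, the choice $g=\Psi'(r^+)$ gives
\[
H_\Psi(\rho)-H_\Psi(\rho^+)\ge\int\Psi'(r^+)(\rho-\rho^+)=h\int\Psi''(r^+)\,r^+\,\nabla f^+\cdot A_{\hat\rho}\nabla f^+\ge0 .
\]
This contains \eqref{eq:stepKL}. A general $\Psi$ is an increasing limit of finite maxima of affine functions, and each such maximum is a uniform limit of smooth convex functions. Hence $\rho^+\in\K$.

Now take $g=(u^+)^2$. Since $\nabla u^+=-u^+\nabla f^+$, equations \eqref{eq:bregman} and \eqref{eq:EL} give
\[
\X(\rho)-\X(\rho^+)=\E_\rho(u-u^+)^2+2hQ_\rho(u^+).
\]
Let $c=\E_{\hat\rho}[u^+]$. We apply Lemma~\ref{lem:A}(b) to $\hat\rho$. We then use $s^2+at^2\ge\frac a{1+a}(s+t)^2$, first with $a=\alpha$ and then with $a=\delta/(1-\delta)$:
\begin{align*}
\X(\rho)-\X(\rho^+)&\ge\E_\rho(u-u^+)^2+\alpha\,\E_\rho(u^+-c)^2+\frac{\alpha\delta}{1-\delta}\E_{q_\rho}(u^+-c)^2\\
&\ge\frac\alpha{1+\alpha}\Bigl(\X(\rho)+(1-c)^2+\frac\delta{1-\delta}\E_{q_\rho}(u^+-c)^2\Bigr)\\
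&\ge\frac\alpha{1+\alpha}\Bigl(\X(\rho)+\delta\,\E_{q_\rho}(u^+-1)^2\Bigr).
\end{align*}
The second line also uses $\E_\rho(u-c)^2=\X(\rho)+(1-c)^2$. In case (ii), the Cauchy--Schwarz inequality gives
\[
\X(\rho^+)^2=\Bigl(\int\pi(u^+-1)\Bigr)^2\le\Lambda\,\E_{q_\rho}(u^+-1)^2 .
\]
Rearranging proves \eqref{eq:stepX} in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We may assume that $\rho_0\ne\pi$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\smallskip\noindent\textbf{Step 1 (Discrete solutions).}
Let $r^{n,0}=(1-\frac1n)\E_\pi[r_0\mid\mathcal G_n]+\frac1n$ and $\rho^{n,0}=r^{n,0}\pi$. Then $\log r^{n,0}$ is bounded, $\rho^{n,0}\in\K$ by Jensen's inequality and convexity, and $\rho^{n,0}\to\rho_0$ in $L^1$. Choose $h_n\to0$ such that $h_n\X(\rho^{n,0})\to0$. Iterate Lemma~\ref{lem:step} with step $h_n$ to obtain densities $\rho^{n,k}$.

Put $X_k=\X(\rho^{n,k})$ and $\alpha=\lambda h_n$, and let $\gamma_n=(1+\alpha+\alpha bX_0)^{-1}$, so that $\gamma_n\to1$. By \eqref{eq:stepX}, the sequence $X_k$ is nonincreasing, and
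\[
\frac1{X_{k+1}}\ge\frac{1+\alpha}{X_k}+\frac{\alpha b}{1+\alpha+\alpha bX_{k+1}}\ge\frac{1+\alpha}{X_k}+\alpha b\gamma_n .
\]
Since $X_0\le\X(\rho_0)$, induction gives
\begin{equation}\label{eq:discrete}
\frac1{X_k}\ge\frac{(1+\alpha)^k}{\X(\rho_0)}+b\gamma_n\bigl((1+\alpha)^k-1\bigr).
\end{equation}
Set $\rho_0^n=\rho^{n,0}$. For $t\in((k-1)h_n,kh_n]$, set
\[
\rho^n_t=\rho^{n,k},\qquad\sigma^n_t=\rho^{n,k-1},\qquad A^n_t=A_{\hat\sigma^n_t},\qquad D_n(t)=\int\nabla f^n_t\cdot A^n_t\nabla f^n_t .
\]
Summing \eqref{eq:stepKL} gives $\int_0^\infty D_n\,\dd t\le\EE(\rho_0)$.

\smallskip\noindent\textbf{Step 2 (Weak limit and the $\chi^2$ bound).}
Let $M_2=\sup_\K\tr\,C$. By \eqref{eq:EL}, Lemma~\ref{lem:A}(a) and the Cauchy--Schwarz inequality,
\[
\Bigl|\int g\,(\rho^n_t-\rho^n_s)\Bigr|\le\|\nabla g\|_\infty\sqrt{M_2\,\EE(\rho_0)\,(|t-s|+h_n)},\qquad g\in C_c^\infty .
\]
Combine this with Lemma~\ref{lem:K}(a) and a diagonal argument over rational times. We obtain a subsequence such that $\rho^n_t\rightharpoonup\rho_t$ in $L^1$ for every $t\ge0$, where $(\rho_t)$ is a weakly continuous curve in $\K$ starting from $\rho_0$. Lower semicontinuity and \eqref{eq:discrete} give
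\begin{equation}\label{eq:Y}
\frac1{\X(\rho_t)}\ge Y(t):=\frac{e^{\lambda t}}{\X(\rho_0)}+b\,(e^{\lambda t}-1).
\end{equation}
This proves both $\chi^2$ bounds. It also shows that $\rho_t>0$ a.e.\ for $t>0$.

\smallskip\noindent\textbf{Step 3 (Strong convergence).}
We have
\begin{equation}\label{eq:beta}
\nabla\beta(r^n)=\beta(r^n)\bigl(1-\beta(r^n)\bigr)\nabla f^n .
\end{equation}
Fix $t>0$ and $M>0$. By \eqref{eq:elliptic}, \eqref{eq:beta} and Lemma~\ref{lem:K}(d), any subsequence along which $D_n(t)\le M$ has a further subsequence along which $\rho^n_t$ converges in $L^1$. The limit must be $\rho_t$. Thus $\mathbf 1_{\{D_n(t)\le M\}}\|\rho^n_t-\rho_t\|_{L^1}\to0$. Dominated convergence and Markov's inequality yield
\[
\limsup_n\int_0^T\|\rho^n_t-\rho_t\|_{L^1}\,\dd t\le\frac{2\EE(\rho_0)}M .
\]
Letting $M\to\infty$ shows that $\rho^n\to\rho$ in $L^1((0,T)\times\R^d)$ for every $T$. By continuity of translations in time, the same holds for $\sigma^n$.

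Pass to a subsequence such that $\rho^n\to\rho$ a.e., and such that $\rho^n_t$ and $\sigma^n_t$ converge to $\rho_t$ in $L^1$ for all $t$ in a set $\mathcal T$ of full measure. Put $A_t=A_{\hat\rho_t}$. By Lemma~\ref{lem:K}(c) and dominated convergence, $A^n\to A$ in $L^1((0,T)\times\R^d)$. Positive semidefinite matrices satisfy $\|F^{1/2}-G^{1/2}\|^2\le\|F-G\|$ in operator norm, so $(A^n)^{1/2}\to A^{1/2}$ in $L^2((0,T)\times\R^d)$.

\smallskip\noindent\textbf{Step 4 (The equation).}
By \eqref{eq:elliptic}, along a subsequence $\nabla f^n\rightharpoonup\xi$ in $L^2((0,T)\times B_R)$ for all $T$ and $R$. Passing to the limit in \eqref{eq:beta} gives $\nabla\beta(r)=\beta(r)(1-\beta(r))\xi$.

For a.e.\ $t$, the truncation of $f_t$ to $[-L,L]$ is a Lipschitz function of $\beta(r_t)\in H^1_\loc$, and its gradient is $\xi_t\mathbf 1_{\{|f_t|<L\}}$. By the Poincar\'e inequality on $B_R$, these truncations minus their means are bounded in $H^1(B_R)$. The means are bounded too, because $f_t$ is finite a.e. Hence $f_t\in H^1_\loc$ and $\nabla f_t=\xi_t$.

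The sequence $(A^n)^{1/2}\nabla f^n$ is bounded in $L^2$ and converges to $A^{1/2}\nabla f$ in distributions, so it converges weakly in $L^2$. Consequently $A^n\nabla f^n\rightharpoonup A\nabla f$ in $L^1((0,T)\times\R^d)$. Summing \eqref{eq:EL} and passing to the limit shows that $(\rho_t)$ is a weak solution. In the same way, \eqref{eq:stepKL}, Lemma~\ref{lem:K}(c) and weak lower semicontinuity of the $L^2$ norm give
\begin{equation}\label{eq:EDI}
\EE(\rho_s)-\EE(\rho_t)\ge\int_s^tQ_{\rho_\tau}(f_\tau)\,\dd\tau\qquad(s<t\text{ in }\mathcal T).
\end{equation}

\smallskip\noindent\textbf{Step 5 (The KL bound).}
For a.e.\ $t$, Lemma~\ref{lem:A}(b) gives
\[
\infty>Q_{\rho_t}(f_t)\ge\Var_{\hat\rho_t}(f_t)\ge(1-\delta)\Var_{\rho_t}(f_t).
\]
At such times $f_t$ and $u_t$ lie in $L^2(\rho_t)$, and
\[
\EE(\rho_t)\le\KL[\rho_t\Vert\pi]+\KL[\pi\Vert\rho_t]=\Cov_{\rho_t}(f_t,1-u_t)\le\sqrt{\Var_{\rho_t}(f_t)\,\X(\rho_t)} .
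\]
Extend $e(t)=\EE(\rho_t)$ from $\mathcal T$ to a nonincreasing function on $(0,\infty)$. By \eqref{eq:Y} and \eqref{eq:EDI}, $-e'\ge(1-\delta)Ye^2$ a.e. If $t\in\mathcal T$ and $e(t)>0$, then $1/e$ is positive, finite and nondecreasing on $(0,t]$. Therefore
\[
\frac1{e(t)}\ge\int_0^t\Bigl(\frac1e\Bigr)'\dd s\ge(1-\delta)\int_0^tY\,\dd s=\frac12\Bigl(\frac{e^{\lambda t}-1}{\X(\rho_0)}+b\,(e^{\lambda t}-1-\lambda t)\Bigr).
\]
This proves both KL bounds for $t\in\mathcal T$. They extend to all $t>0$ by weak continuity of the curve and lower semicontinuity of $\EE$.

\smallskip\noindent\textbf{Step 6 (The diffusion).}
Let $\mathsf b$ be the drift in \eqref{eq:SDE}. Lemma~\ref{lem:A}(a), applied to $\hat\rho_t$ and to the partial derivatives of $g\in C_c^\infty$, gives
\[
\int\bigl(\tr(P\nabla^2g)+\mathsf b\cdot\nabla g\bigr)\rho_t=-\int\nabla g\cdot A_t\nabla f_t .
\]
So $(\rho_t)$ is a narrowly continuous distributional solution of the Fokker--Planck equation with coefficients $(P,\mathsf b)$. Moreover,
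\[
\int\tr(P)\rho_t\le M_2,\qquad\int|\mathsf b|\rho_t\le\sqrt{M_2Q_{\rho_t}(f_t)}+\sqrt{M_2}.
\]
The superposition principle \cite[Theorem 2.5]{Tre} states that such a curve, if $\int_0^T\!\int(|P|+|\mathsf b|)\rho_t\,\dd t<\infty$, consists of the time marginals of a solution of the associated martingale problem on $C([0,T];\R^d)$. This gives a weak solution of \eqref{eq:SDE}.
\end{proof}

\section{Proofs for the Particle Approximation}\label{app:particles}

\subsection{Preliminaries}
Fix $\mu$, and write $P=P^\eps(\cdot,\mu)$, $R=R_\mu$ and $\tau=2h$. Let $\Omega$ be the open ellipsoid $\{\zeta>0\}$. The coefficients of the frozen diffusion are smooth and vanish outside $\Omega$. Its stochastic flow therefore consists of diffeomorphisms that fix every point outside $\Omega$, and its semigroup preserves $C_c^\infty$.

On $C_c^\infty$ the generator is the $\pi$-symmetric operator $Lg=\pi^{-1}\nabla\cdot(\pi P\nabla g)$. It follows that the semigroup is $\pi$-symmetric and that $C_c^\infty$ is a core. The Dirichlet form is $\int_\Omega\pi\nabla g\cdot P\nabla g$. Its domain contains the constants, is stable under composition with Lipschitz $C^1$ functions, and consists of functions in $H^1_\loc(\Omega)$.

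We have $R=(I-\tau L)^{-1}$. By symmetry, $\tilde\rho=\rho R$ has density ratio $\tilde r=Rr$. Jensen's inequality then gives
\begin{equation}\label{eq:Jensen}
H_\Psi(\tilde\rho)\le H_\Psi(\rho)\qquad\text{for every }\Psi .
\end{equation}
In the next two lemmas we assume Condition~\ref{cond} and $\X(\rho_0)<\infty$.

\begin{lemma}\label{lem:diss}
Let $\rho\in\K$, $\tilde\rho=\rho R$ and $w=\tilde u^{1/2}$. Then $w\in H^1_\loc(\Omega)$ and
\[
\X(\rho)\ge\X(\tilde\rho)+\int\rho\,(u-\tilde u)^2+8\tau\int_\Omega\pi\nabla w\cdot P\nabla w .
\]
\end{lemma}

\begin{proof}
Suppose first that $r$ is bounded above and away from zero. Then so is $\tilde r$. Testing $\tilde r-r=\tau L\tilde r$ against $\tilde r^{-2}$ gives
\[
\int\tilde u^2(\tilde\rho-\rho)=2\tau\int_\Omega\pi\,\tilde r^{-3}\,\nabla\tilde r\cdot P\nabla\tilde r=8\tau\int_\Omega\pi\nabla w\cdot P\nabla w .
\]
By \eqref{eq:bregman}, the claim holds with equality.

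In general, keep $R$ fixed and apply this to $r^j=\E_\pi[r\mid\mathcal G_j]$. These are positive simple functions, and $\X(r^j\pi)\le\X(\rho)$. We have $r^j\to r$ and $Rr^j\to\tilde r$ in $L^1(\pi)$, and a.e.\ along a subsequence. The corresponding functions $w^j$ are bounded in $H^1_\loc(\Omega)$ and converge a.e.\ to $w$. Fatou's lemma for the first two terms, and weak lower semicontinuity for the third, complete the proof.
\end{proof}

\begin{lemma}\label{lem:contract}
For every $\eta\in(0,1)$ there is $\eps_0>0$ with the following property. If $\eps,h\le\eps_0$, $\rho\in\K$ and $\X(\rho)\ge\eta$, then
\[
\X(\rho R_\rho)\le\bigl(1-(2-\eta)\tau\bigr)\X(\rho).
\]
\end{lemma}

\begin{proof}
Suppose not. Then there are $\eps_n,\tau_n\to0$ and $\rho_n\in\K$ with $\X(\rho_n)\ge\eta$ for which the inequality fails. Let $P_n,\Omega_n,\kappa_n,\tilde\rho_n,w_n$ be the associated objects. Since $\X(\rho_n)\le\X(\rho_0)$, Lemma~\ref{lem:diss} gives
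\begin{equation}\label{eq:contra}
\int\rho_n(u_n-\tilde u_n)^2\to0,\qquad
\ell_n:=\int_{\Omega_n}\pi\nabla w_n\cdot P_n\nabla w_n\le\frac{2-\eta}8\X(\rho_n).
\end{equation}

\smallskip\noindent\textbf{Step 1 (A lower bound on $P_n$).}
Let $k_n=\kappa_n/\int\kappa_n$, which is the centered Gaussian density with covariance $\eps_n^2C(\rho_n)$. Let $a_n=\eps_n^{d+1}/\int\kappa_n$. By Lemma~\ref{lem:K}(b), $(k_n)$ is an approximate identity and $a_n\to0$. Also, on any fixed ball the cutoff equals one for large $n$, and there
\[
P_n=k_n*F_n,\qquad F_n=\frac{A_{\rho_n}}{k_n*\rho_n+a_n}.
\]
Put $k_n'=k_n\mathbf 1_{B_1}$ and $p_n=\int k_n'$, so that $p_n\to1$. Since $P_n\succeq k_n'*F_n$, convexity of matrix inversion gives
\[
P_n^{-1}\preceq S_n:=p_n^{-2}\,k_n'*F_n^{-1},\qquad F_n^{-1}=(k_n*\rho_n+a_n)A_{\rho_n}^{-1}.
\]
By \eqref{eq:elliptic}, $(S_n)$ is bounded in $L^1_\loc$. For bounded vector fields $V$ supported in a fixed ball, and for large $n$,
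\begin{equation}\label{eq:dual}
\Bigl(\int V\cdot\nabla w_n\Bigr)^2\le\ell_n\int\pi^{-1}V\cdot S_nV .
\end{equation}
In particular, $\nabla w_n$ is eventually bounded in $L^1$ on every ball.

\smallskip\noindent\textbf{Step 2 (Compactness).}
We have $\tilde\rho_n\in\K$ by \eqref{eq:Jensen}, and $\beta(\tilde r_n)=1/(1+w_n^2)$ is a Lipschitz function of $w_n$. By Lemma~\ref{lem:K}(d), a subsequence of $\tilde\rho_n$ converges a.e.\ and in $L^1$ to some $\rho\in\K$. Since $\X(\rho)<\infty$, we have $0<r<\infty$ a.e.

The first integral in \eqref{eq:contra} equals $\int\pi(r_n-\tilde r_n)^2/(r_n\tilde r_n^2)$. Along a further subsequence its integrand tends to zero a.e., which forces $r_n\to r$ a.e. By Scheff\'e's lemma, $\rho_n\to\rho$ in $L^1$. Lemma~\ref{lem:K}(c) now gives $\X(\rho_n)\to\X(\rho)\ge\eta$ and $A_{\rho_n}\to A_\rho$ in $L^1$.

After one more extraction, $A_{\rho_n}^{-1}\to A_\rho^{-1}$ a.e., with a uniform bound on each ball. Since $k_n*\rho_n\to\rho$ in $L^1$, we get $F_n^{-1}\to S:=\rho A_\rho^{-1}$ in $L^1_\loc$, and hence $S_n\to S$ in $L^1_\loc$. Finally, $(w_n)$ is bounded in $L^2(\pi)$ and converges a.e.\ to $w=u^{1/2}$. It therefore converges to $w$ in $L^1_\loc$.

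\smallskip\noindent\textbf{Step 3 (Contradiction).}
Let $\ell=(2-\eta)\X(\rho)/8$. Passing to the limit in \eqref{eq:dual} gives
\[
\Bigl(\int w\,\nabla\cdot V\Bigr)^2\le\ell\int\pi^{-1}V\cdot SV,\qquad V\in C_c^\infty(\R^d;\R^d).
\]
By the Riesz representation theorem, $\nabla w=\pi^{-1}SU$ for a field $U$ with $\int\pi^{-1}U\cdot SU\le\ell$. Since $S\in L^1_\loc$, we have $w\in W^{1,1}_\loc$. Since $\pi S^{-1}=w^2A_\rho$,
\[
\int w^2\,\nabla w\cdot A_\rho\nabla w\le\ell .
\]
Apply Lemma~\ref{lem:A}(b) to $\min(w,M)^2$ and let $M\to\infty$. This gives
\[
\X(\rho)=\Var_\rho(w^2)\le4\ell=(1-\eta/2)\X(\rho),
\]
which is impossible because $0<\X(\rho)<\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:particles}}
\begin{proof}
By \eqref{eq:equiv}, an affine map $\varphi$ carries the generator associated with $(\pi,\mu)$ to the one associated with $(\varphi\#\pi,\varphi\#\mu)$. So the chain is affine invariant. Given the selected indices and the frozen particles, a step is a product of $\pi$-reversible kernels. The selection is independent of the state, so the chain is reversible with respect to $\pi^{\otimes N}$.

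(i) We use induction on $k$; all limits are in probability. The case $k=0$ is the law of large numbers. Suppose that $\mu_k^N\to\rho_k$ in $W_2$. Given the ensemble, the average of a bounded function $g$ over either half has mean $\int g\,\dd\mu_k^N$ and variance at most $2\|g\|_\infty^2/N$. The empirical measure of each half is dominated by $2\mu_k^N$, which controls the tails of its second moment. Hence both halves converge to $\rho_k$ in $W_2$.

Let $\mu$ be the frozen half. The integrand in \eqref{eq:Peps} and each of its $\theta$-derivatives are bounded by a constant times $|y-x|^2$, and they converge locally uniformly. So the coefficients of the frozen diffusion converge in $C^1$ to those associated with $\rho_k$. By Gronwall's inequality on bounded time intervals, $R_\mu g\to R_{\rho_k}g$ uniformly for every bounded Lipschitz $g$, and $R_{\rho_k}g$ is bounded and continuous.

The selected particles move conditionally independently, so their new empirical measure converges weakly to $\tilde\rho_k$. Thus $\mu_{k+1}^N\to\rho_{k+1}$ weakly. With probability tending to one, the ellipsoid $\Omega$ lies in a fixed ball, outside which the empirical measure does not change. The convergence therefore holds in $W_2$.

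(ii) By \eqref{eq:Jensen} and convexity, $\rho_k\in\K$ for all $k$, and $\X(\rho_k)$ is nonincreasing. As long as $\X(\rho_k)\ge\eta$, Lemma~\ref{lem:contract} with $\tau=2h$ gives
\[
\X(\rho_{k+1})\le\tfrac12\X(\rho_k)+\tfrac12\X(\tilde\rho_k)\le\bigl(1-(2-\eta)h\bigr)\X(\rho_k).
\]

(iii) In step $j$ a particle is selected with probability $\frac12$. If it is selected, its expected occupation measure is $\tau\tilde\rho_j$. By \eqref{eq:Pbounds}, its expected quadratic variation in that step is
\[
2h\int\tr\bigl(C(\rho_j)^{-1}P^\eps(\theta,\rho_j)\bigr)\tilde\rho_j\le2hd\bigl(1+\eps^{-d-1}\|\tilde\rho_j-\rho_j\|_{L^1}\bigr).
\]
Since $\EE(\tilde\rho_j)\le\EE(\rho_j)$, Pinsker's inequality gives
\[
\EE(\rho_j)-\EE(\rho_{j+1})\ge\tfrac12\KL[\rho_j\Vert\rho_{j+1}]+\tfrac12\KL[\tilde\rho_j\Vert\rho_{j+1}]\ge\tfrac18\|\tilde\rho_j-\rho_j\|_{L^1}^2 .
\]
Hence $\sum_{j<k}\|\tilde\rho_j-\rho_j\|_{L^1}\le\sqrt{8k\,\EE(\rho_0)}$. Summing over $j<k$ proves the claim.
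\end{proof}

\section{Proof of Theorem~\ref{thm:max}}\label{app:max}

\begin{proof}
Let $G$ be the group of smooth diffeomorphisms under which the metric is invariant. Suppose that $G$ contains the affine group and a non-affine map $\varphi$. Throughout, convergence of maps means locally uniform convergence of all derivatives.

\smallskip\noindent\textbf{Step 1 (The Lie algebra of $G$).}
If $\psi_n\in G$ converge to a diffeomorphism $\psi$, then $\psi_n^{-1}\to\psi^{-1}$. Hence $\psi_n\#\rho\to\psi\#\rho$ and $g\circ\psi_n\to g\circ\psi$, with supports in a fixed compact set. Continuity of the metric and local finiteness of $\mathsf A_\rho$ then give $\psi\in G$. So $G$ is closed under such limits.

Let $\mathfrak g$ be the set of smooth vector fields $V$ for which there are maps $\psi_s\in G$ with $(\psi_s-\id)/s\to V$ as $s\downarrow0$. Composition, inversion and rescaling of $s$ show that $\mathfrak g$ is a vector space. It is invariant under conjugation by $GL_d(\R)$.

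It is also closed under brackets. Indeed, let $\psi_s=\id+sV_s$ and $\phi_s=\id+sW_s$ lie in $G$, with $V_s\to V$ and $W_s\to W$. Then
\[
\frac{\psi_s\circ\phi_s-\phi_s\circ\psi_s}{s^2}=\frac{V_s\circ\phi_s-V_s}{s}-\frac{W_s\circ\psi_s-W_s}{s}\longrightarrow(DV)W-(DW)V .
\]
Composing on the right with $(\phi_s\circ\psi_s)^{-1}$, which tends to $\id$, shows that the limit lies in $\mathfrak g$.

\smallskip\noindent\textbf{Step 2 (Quadratic fields).}
For each $x\in\R^d$ and $s>0$, the map $\theta\mapsto s^{-1}D\varphi(x)^{-1}\bigl(\varphi(x+s\theta)-\varphi(x)\bigr)$ belongs to $G$. Taylor expansion shows that $\mathfrak g$ contains the quadratic field
\[
V_x(\theta)=D\varphi(x)^{-1}D^2\varphi(x)[\theta,\theta].
\]
Suppose that $V_x(\theta)$ were parallel to $\theta$ for all $x$ and $\theta$. Then, for $\theta\neq0$, the curve $t\mapsto\varphi(x+t\theta)$ would have acceleration parallel to its nonzero velocity, so $\varphi$ would map lines into lines. For $d\ge2$, a bijection of $\R^d$ with this property is affine, by the fundamental theorem of affine geometry \cite[Section 2.6]{Berger}. Hence some $V_x$ is not a scalar function times $\theta$.

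We now use a standard case of Pieri's rule \cite[Section 15.3]{FH}. For $d\ge2$ and $k\ge1$, the homogeneous polynomial vector fields of degree $k$ form the direct sum of two non-isomorphic irreducible $GL_d(\R)$-modules. One is the space $\mathcal V_k$ of divergence-free fields. The other consists of the fields $p(\theta)\theta$, with $p$ homogeneous of degree $k-1$. A submodule that is not contained in the second summand contains the first. Therefore $\mathcal V_2\subset\mathfrak g$.

\smallskip\noindent\textbf{Step 3 (Twists).}
The bracket of the fields $\theta_2^2e_1$ and $\theta_1^2e_2$ is, up to sign, $2\theta_1^2\theta_2e_1-2\theta_1\theta_2^2e_2$. This is a nonzero element of $\mathcal V_3$, so $\mathcal V_3\subset\mathfrak g$ by irreducibility. In particular,
\[
V(\theta)=|\theta|^2(\theta_1e_2-\theta_2e_1)\in\mathfrak g .
\]
The flow $T_t$ of $V$ rotates $(\theta_1,\theta_2)$ through the angle $t|\theta|^2$. Choose $\psi_s\in G$ with $(\psi_s-\id)/s\to V$. The $n$-fold iterates of $\psi_{t/n}$ converge to $T_t$, by the convergence of consistent one-step methods for ODEs, applied also to the variational equations of each order. Step 1 gives $T_t\in G$ for all $t>0$.

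\smallskip\noindent\textbf{Step 4 (Loss of radial mobility).}
Let $\rho\in\D_c$ be radial and positive on $B_1$. The twists preserve volume and $|\theta|$, so $T_t\#\rho=\rho$. Let $\zeta\in C_c^\infty$ be radial and equal to one on $B_1$, and put $g_j=\zeta\theta_j$ for $j=1,2$. Then
\[
(g_1+ig_2)\circ T_t=e^{it|\theta|^2}(g_1+ig_2).
\]
It follows that $Q_\rho(g_1\circ T_t)+Q_\rho(g_2\circ T_t)$ is a polynomial of degree at most two in $t$, whose $t^2$ coefficient is
\[
4\int\zeta^2(\theta_1^2+\theta_2^2)\;\theta\cdot\mathsf A_\rho(\dd\theta)\theta .
\]
By invariance this polynomial is constant. Hence the nonnegative measure $\theta\cdot\mathsf A_\rho\theta$ vanishes on $B_1\cap\{\theta_1^2+\theta_2^2>0\}$. The same argument applies to every coordinate plane, and the measure has no mass at the origin. So it vanishes on all of $B_1$.

Consequently $Q_\rho(g)=0$ for every radial $g\in C_c^\infty(B_1)$. This contradicts nondegeneracy.
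\end{proof}

\end{document}
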